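# Sharp Reduction Theorems for Properly Quasiconvex Quasivariational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the existence theorem of Tuan and Sach for properly quasiconvex quasivariational inclusions can cover when the cone is fixed and the objective map depends only on the decision variable. This variable runs over a compact convex subset $K$ of a locally convex space. Under their continuity assumptions, their quasiconvexity assumption is necessary for solvability with all constraint maps. For an infinite cardinal $\kappa$, all problems satisfying these assumptions can be described by $\kappa$ continuous real criteria if and only if the set $\operatorname{ext}K$ of extreme points has Suslin number at most $\kappa$. In particular, they are all equivalent to continuous scalar problems if and only if $\operatorname{ext}K$ satisfies the countable chain condition. Some such problem is uniquely solvable on every nonempty closed convex subset of $K$ if and only if $K$ is metrizable, and then the objective map can even be taken injective.

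## 1. Introduction

Let $X$ and $Y$ be real Hausdorff locally convex spaces and $K\subset X$ a nonempty compact convex set. Let $D\subset Y$ be a convex cone containing $0$, and let $F:K\to 2^Y$ have nonempty values. By a *constraint map* we mean an upper and lower semicontinuous map $A:K\to 2^K$ with nonempty closed convex values. We study the following problems.

**Problem $(P_1)$:** Find $x_0\in A(x_0)$ such that $F(x)\subset F(x_0)+D$ for every $x\in A(x_0)$.

**Problem $(P_2)$:** Find $x_0\in A(x_0)$ such that $F(x_0)\subset F(x)+D$ for every $x\in A(x_0)$.

Tan [12] solved problems of this kind assuming, among other things, that the dual cone of $D$ has a weak\* compact base and that $F$ has compact convex values. Tuan and Sach [13, Theorem 4.1] removed these assumptions. They require only two continuity conditions and a set-valued form of Ferro's proper quasiconvexity [5]. We ask how far this extension goes, and whether it can be continued.

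The data in [13] may also depend on parameters $(z,\xi)$. Our results concern data without parameters, so they apply to the data of [13] for each fixed $(z,\xi)$, with $A(\xi)$ in place of $K$. Remark 2 shows that this restriction is needed.

We first observe that the quasiconvexity assumption of [13] cannot be weakened if its continuity conditions are kept and all constraint maps are allowed (Theorem 3.1). The main result, Theorem 3.2, measures the resulting class of problems. Every problem in the class can be described by
$$\max\{\aleph_0,\ c(\operatorname{ext}K)\}$$
continuous real criteria, where $c$ denotes the Suslin number. For every $K$, no smaller infinite cardinal suffices for the whole class. The bound does not involve $Y$, $D$ or the values of $F$.

This gives a dichotomy (Corollary 4.1). If $\operatorname{ext}K$ satisfies the countable chain condition, every problem in the class is equivalent to a scalar one, and also to a single-valued one satisfying Tan's assumption on the cone. On every other $K$, the theorem of [13] covers a problem which has no continuous scalar equivalent. Finally, Theorem 4.1 shows that on a nonmetrizable $K$ no additional assumption on $F$ and $D$ can give uniqueness for all constant constraint maps.

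The closest earlier results concern representations of preorders. Nachbin's separation theorem [11] represents a closed preorder on an infinite compact space by as many continuous functions as the weight of the space; see also Evren and Ok [4]. For total closed preorders on $K$, one function suffices by a theorem of Monteiro [10]. Our preorders need not be total, and our bound can be smaller than the weight by any amount: it is $\aleph_0$ for every cube $[0,1]^\Gamma$. Flores-Bazán, García and Hadjisavvas [6] studied families of functions in which the union of any two sublevel sets is convex, a condition that we use in Sec. 4. Theorem 4.1 extends Hervé's theorem [7] that $K$ carries a continuous strictly convex function exactly when it is metrizable. Its proof uses the idea of distinct families of level sets which cross tangentially along a Cantor set. This idea appears in Shapley's example in [9] and in Bonatti and Franks [1].

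## 2. Preliminaries

The *Suslin number* $c(T)$ of a topological space $T$ is the supremum of the cardinalities of families of pairwise disjoint nonempty open subsets of $T$. The *countable chain condition* (ccc) means that $c(T)\le\aleph_0$. We give $\operatorname{ext}K$ the relative topology. A *slice* of $K$ is a nonempty set $\{x\in K:\ell(x)>0\}$, where $\ell$ is a continuous affine function on $X$.

We call $(F,D)$ *regular* if $F$ is lower semicontinuous and $x\mapsto F(x)+D$ has closed graph. Fix one of the two problems, and write $x\preceq x'$ if
$$F(x')\subset F(x)+D\ \text{ in the case of }(P_1),\qquad F(x)\subset F(x')+D\ \text{ in the case of }(P_2).$$
This is a preorder, and $x_0$ is a solution exactly when it is a least element of $A(x_0)$. We write $x\prec x'$ if $x\preceq x'$ and $x'\not\preceq x$. We write $x\sim x'$ if $x\preceq x'\preceq x$, that is, if $F(x)+D=F(x')+D$.

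For a regular pair, $\preceq$ is closed in $K\times K$. Indeed, let $y\in F(x')\setminus(F(x)+D)$. Some open neighborhood of $y$ misses $F(p)+D$ for all $p$ near $x$, and it meets $F(p')$ for all $p'$ near $x'$.

A preorder on $K$ is called *proper* if
$$x\in[x_1,x_2]\quad\Longrightarrow\quad x\preceq x_1\ \text{ or }\ x\preceq x_2.\tag{2.1}$$
For $(P_2)$, this is the lower $(-D)$-quasiconvexity assumed in [13]. For $(P_1)$, the assumption in [13] is proper $D$-quasiconvexity: whenever $x\in[x_1,x_2]$ and $y_i\in F(x_i)$, at least one of $y_1,y_2$ lies in $F(x)+D$. This is equivalent to (2.1), since (2.1) fails exactly when both $y_i$ can be chosen outside $F(x)+D$. A regular pair whose preorder is proper is called *admissible*.

We shall need four known results. The first is the case of [13, Theorem 4.1] without parameters.

**Theorem 2.1.** [13] *If $(F,D)$ is admissible, then the problem has a solution for every constraint map.*

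For a closed preorder on $K$, let $\mathcal M$ be the set of continuous functions $u:K\to\mathbb R$ such that $x\preceq x'$ implies $u(x)\le u(x')$. Nachbin's theorem, applied to the compact ordered space $K/{\sim}$, gives the following.

**Theorem 2.2.** [11] *If $x\not\preceq x'$, there is $u\in\mathcal M$ with $0\le u\le1$, $u(x)=1$ and $u(x')=0$.*

**Theorem 2.3.** [2] *The convex hull of $\operatorname{ext}K$ is dense in $K$. The slices containing a given extreme point form a neighborhood base of that point in $K$.*

**Theorem 2.4.** ($\Delta$-system lemma [8]) *Let $(R_i)_{i\in I}$ be finite sets, where $|I|$ is regular and uncountable. There are a set $J\subset I$ with $|J|=|I|$ and a finite set $R$ such that $R_i\cap R_j=R$ for all distinct $i,j\in J$.*

A family $\mathcal G$ of continuous real functions *represents* $\preceq$ if
$$x\preceq x'\iff g(x)\le g(x')\ \text{ for all }g\in\mathcal G.$$
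By Theorem 2.2, $\mathcal M$ represents $\preceq$. Thus every closed proper preorder comes from an admissible pair: take $D=\mathbb R_+^{\mathcal M}$ and $F(x)=\{\pm(u(x))_{u\in\mathcal M}\}$, with the plus sign for $(P_1)$ and the minus sign for $(P_2)$.

We also use two elementary facts.

**(E1)** Every continuous real function on $K$ is constant on the fibers of some continuous affine map $K\to\mathbb R^{\mathbb N}$. Indeed, by the Stone–Weierstrass theorem it is a uniform limit of polynomials in continuous linear functionals.

**(E2)** A continuous function on an interval which has a local minimum at every point is constant. Indeed, its maximizers on any compact subinterval form a relatively open and closed set.

**Lemma 2.1.** *Let $\preceq$ be a closed proper preorder on $K$.*

(i) *Every nonempty closed convex subset of $K$ has a least element.*

(ii) *Every $u\in\mathcal M$ is quasiconvex.*

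(iii) *If $0$ is a least element of $K$, then $\lambda x\preceq\mu x$ for $x\in K$ and $0\le\lambda\le\mu\le1$.*

*Proof.* The nonempty closed sets $\{x\in[x_1,x_2]:x\preceq x_i\}$, $i=1,2$, cover the segment, so they meet. Hence every convex subset is directed downward, and compactness gives (i). Assertion (ii) follows from (2.1). For (iii), apply (2.1) to $\lambda x\in[0,\mu x]$ and use $0\preceq\mu x$. ∎

## 3. Reduction Theorems

We first show that, among regular pairs, Theorem 2.1 already covers every pair for which its conclusion holds.

**Theorem 3.1.** *Let $(F,D)$ be regular. If the problem has a solution for every constraint map, then $(F,D)$ is admissible.*

*Proof.* Suppose that (2.1) fails on $[x_1,x_2]$, and put $x(r)=(1-r)x_1+rx_2$. Since $\preceq$ is closed, there are $0<a<b<1$ such that $x(r)\not\preceq x_1$ and $x(r)\not\preceq x_2$ for all $r\in[a,b]$. Put $d=(a+b)/2$. Choose continuous functions $p,q:\mathbb R\to[0,1]$ with
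$$p=1\text{ on }(-\infty,a],\quad p=0\text{ on }[d,\infty),\qquad q=1\text{ on }(-\infty,d],\quad q=0\text{ on }[b,\infty).$$
Choose a continuous affine function $\ell$ with $\ell(x(r))=r$, and consider the constraint map
$$A(\xi)=\big[x(p(\ell(\xi))),\ x(q(\ell(\xi)))\big].$$
A solution must have the form $x(r)$ with $r\in[0,1]$. If $r<a$, then $A(x(r))=\{x_2\}$, and if $r>b$, then $A(x(r))=\{x_1\}$. In both cases $x(r)\notin A(x(r))$. If $r\in[a,b]$, then $A(x(r))$ contains $x_1$ or $x_2$, so $x(r)$ is not a least element of it. Thus there is no solution. ∎

The main theorem needs four lemmas. From now on $\kappa$ is an infinite cardinal and $\kappa^+$ is its successor.

**Lemma 3.1.** *We have $c(\operatorname{ext}K)\le\kappa$ if and only if $K$ has no family of $\kappa^+$ pairwise disjoint slices.*

*Proof.* Every slice meets $\operatorname{ext}K$ by Theorem 2.3, which proves one implication.

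Suppose that $\operatorname{ext}K$ has $\kappa^+$ pairwise disjoint nonempty open subsets. By Theorem 2.3 there are $\kappa^+$ slices $\{\ell_\gamma>0\}$ whose traces on $\operatorname{ext}K$ are pairwise disjoint. Normalize so that $\max_K\ell_\gamma=1$. If a convex combination of extreme points lies in $\{\ell_\gamma>1/2\}$, more than half of its weight is on $\{\ell_\gamma>0\}$. This can happen for at most one $\gamma$. Such combinations are dense, so the slices $\{\ell_\gamma>1/2\}$ are pairwise disjoint. ∎

In the next three lemmas $\preceq$ is a closed proper preorder. After a translation, we assume that $0$ is a least element of $K$.

**Lemma 3.2.** *Let $\pi$ be an affine map on $K$, and let $g\in\mathcal M$ be constant on its fibers. If $\pi(x)=\pi(y)$ and $v(x)<v(y)$ for some $v\in\mathcal M$, then $g$ has a local minimum at $y$.*

*Proof.* Let $U$ be a convex neighborhood of $y$ in $K$ on which $v>v(x)$. Suppose that $g(p)<g(y)$ for some $p\in U$. Replace $p$ by the minimizer of $g$ on $[p,y]$ which is nearest to $y$. Then $p\in U$ and
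$$g((1-s)p+sx)=g((1-s)p+sy)>g(p),\qquad 0<s\le1.$$
The segment $[p,x]$ has a least element, and by this inequality it must be $p$. Hence $v(p)\le v(x)$, contrary to $p\in U$. ∎

For a continuous function $u$ on $K$ and an integer $j\ge1$, let $m_u(j)$ be the least positive integer $m$ such that
$$|u((1-s)x+sy)-u((1-s')x+s'y)|\le 1/j$$
whenever $x,y\in K$, $s,s'\in[0,1]$ and $|s-s'|\le1/m$. It exists by compactness. A sequence $(u_n)$ is *equicontinuous on segments* if $\sup_n m_{u_n}(j)<\infty$ for every $j$.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. In Lemmas 3.3 and 3.4, $\lim$ denotes the limit along $\mathcal U$.

**Lemma 3.3.** *Let $(u_n)\subset\mathcal M$ be uniformly bounded and equicontinuous on segments. Let $z_n\in K$ and $z=\lim z_n$. For $\lambda\in[0,1]$ put*
$$h(\lambda)=\lim u_n(\lambda z_n),\qquad k(\lambda)=\lim u_n(\lambda z).$$
*Then, for every $\lambda\in[0,1]$,*

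(i) *$\lambda z\prec z$ implies $h(\lambda)\le k(1)$;*

(ii) *$k(\lambda)=\min\{h(\lambda),k(1)\}$.*

*Proof.* The functions $h$ and $k$ are continuous and nondecreasing, and $h(0)=k(0)$. We claim that
$$\lambda z\prec\mu z\quad\Longrightarrow\quad h(\theta)=k(\theta)\ \text{ for some }\theta\in[\lambda,\mu).\tag{3.1}$$
Let $\theta$ be the largest number in $[0,1]$ with $\theta z\preceq\lambda z$. Then $\lambda\le\theta<\mu$. Fix $\theta'\in(\theta,1]$, and let
$$p_n=(1-\sigma_n)\theta z_n+\sigma_n\theta'z,\qquad\sigma_n\in[0,1],$$
be a least element of $[\theta z_n,\theta'z]$. Put $\sigma=\lim\sigma_n$. Since $p_n\preceq\theta z_n$ and the preorder is closed,
$$((1-\sigma)\theta+\sigma\theta')z\preceq\theta z\preceq\lambda z.$$
The choice of $\theta$ forces $\sigma=0$. Equicontinuity on segments now gives $\lim u_n(p_n)=h(\theta)$. Since $p_n\preceq\theta'z$, we obtain $h(\theta)\le k(\theta')$.

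The same argument for the segments $[\theta z,\theta'z_n]$ gives $k(\theta)\le h(\theta')$. Letting $\theta'$ decrease to $\theta$ proves (3.1). Taking $\mu=1$ in (3.1) proves (i).

We next show that $k(\lambda)\le h(\lambda)$. This is clear if $k(\lambda)=k(0)$. Otherwise, take any $a\in[k(0),k(\lambda))$ and choose $\lambda'<\lambda$ with $k(\lambda')=a$. Then $\lambda'z\prec\lambda z$, so (3.1) gives $h(\lambda)\ge a$. Hence $h(\lambda)\ge k(\lambda)$.

Finally, suppose that $k(\lambda)<k(1)$. Take any $a\in(k(\lambda),k(1)]$ and choose $\mu>\lambda$ with $k(\mu)=a$. Then $\lambda z\prec\mu z$, so (3.1) gives $h(\lambda)\le a$. Hence $h(\lambda)\le k(\lambda)$, and (ii) follows. ∎

The next lemma is the central step. It shows that $\kappa$ functions detect every strict increase along a ray from $0$.

**Lemma 3.4.** *If $c(\operatorname{ext}K)\le\kappa$, there is $\mathcal F\subset\mathcal M$ with $|\mathcal F|\le\kappa$ such that, for all $z\in K$ and $\lambda\in[0,1]$,*
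$$\lambda z\prec z\quad\Longrightarrow\quad g(\lambda z)<g(z)\ \text{ for some }g\in\mathcal F.$$

*Proof.* Suppose not. By transfinite recursion and Theorem 2.2, choose for each $\alpha<\kappa^+$ a point $z_\alpha\in K$, a number $\lambda_\alpha\in[0,1]$ and a function $u_\alpha\in\mathcal M$ with values in $[0,4]$ such that
$$u_\alpha(\lambda_\alpha z_\alpha)=0,\qquad u_\alpha(z_\alpha)=4,\tag{3.2}$$
$$u_\beta(\lambda_\alpha z_\alpha)=u_\beta(z_\alpha)\quad\text{for all }\beta<\alpha.\tag{3.3}$$
In particular $u_\alpha(0)=0$. The set $\{u_\alpha\le3\}$ is compact and convex, so there is a slice $S_\alpha$ with
$$z_\alpha\in S_\alpha\subset\{u_\alpha>3\}.$$

*Step 1: choice of a sequence.* Let $N(\gamma)$ be the set of $\alpha\ne\gamma$ for which there are $w\in S_\alpha\cap S_\gamma$ and $\theta\in[0,1]$ with
$$u_\gamma(\theta w)=2\le u_\alpha(\theta w).\tag{3.4}$$
If $\alpha\neq\gamma$ and $w\in S_\alpha\cap S_\gamma$, then $\min\{u_\alpha,u_\gamma\}$ takes the value $2$ on $[0,w]$. Hence $\alpha\in N(\gamma)$ or $\gamma\in N(\alpha)$. Put
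$$N_j(\gamma)=\{\alpha\in N(\gamma):m_{u_\alpha}(i)=m_{u_\gamma}(i)\text{ for all }i\le j\}.$$

We claim that, for some $\gamma$, all the sets $N_j(\gamma)$ are infinite. Otherwise choose for each $\gamma$ an index $j(\gamma)$ with $N_{j(\gamma)}(\gamma)$ finite. There is a set $I$ of cardinality $\kappa^+$ on which both $j(\gamma)$ and the finite sequence $(m_{u_\gamma}(i))_{i\le j(\gamma)}$ are constant. The sets
$$R_\gamma=\{\gamma\}\cup(N(\gamma)\cap I),\qquad\gamma\in I,$$
are then finite. Take $J$ and $R$ from Theorem 2.4. For distinct $\alpha,\gamma\in J\setminus R$ we have $\alpha\notin N(\gamma)$, since otherwise $\alpha\in R_\alpha\cap R_\gamma=R$. The slices $S_\gamma$, $\gamma\in J\setminus R$, are therefore pairwise disjoint, contrary to Lemma 3.1.

Fix $\gamma$ as in the claim, and choose distinct $\alpha_n\in N_n(\gamma)$. The sequence $(u_{\alpha_n})$ is equicontinuous on segments. Passing to a subsequence, we may assume that $\alpha_1<\alpha_2<\cdots$. Write $u_n,z_n,\lambda_n$ for the objects with index $\alpha_n$, and let $w_n,\theta_n$ satisfy (3.4) for $\alpha=\alpha_n$. Let $z,\lambda_*,w,\theta$ be the limits of $z_n,\lambda_n,w_n,\theta_n$.

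For $s,\lambda\in[0,1]$ put
$$z_n(s)=(1-s)w_n+sz_n,\qquad z(s)=(1-s)w+sz,$$
$$h(s,\lambda)=\lim u_n(\lambda z_n(s)),\qquad k(s,\lambda)=\lim u_n(\lambda z(s)).$$
The functions $h$ and $k$ are continuous on $[0,1]^2$ and vanish for $\lambda=0$. Lemma 3.3 applies for each fixed $s$. From $z_n(s)\in S_{\alpha_n}$, (3.4) and (3.2) we obtain
$$h(s,1)\ge3,\qquad h(0,\theta)\ge2,\qquad h(1,\lambda_*)=0.\tag{3.5}$$

*Step 2: continuation from $w$ to $z$.* Consider the relatively closed subset
$$G=\{s\in(0,1):k(s,1)\ge1\}$$
of $(0,1)$. We have $u_\gamma(\theta w)=2$ and $u_\gamma(w)\ge3$. Hence, for small $s>0$, we have $\theta z(s)\prec z(s)$, and also $h(s,\theta)>1$ by (3.5). Lemma 3.3(i) shows that these $s$ belong to $G$. Thus $G$ is nonempty.

To see that $G$ is open, let $s\in G$. By (3.5) there is $\rho\in(0,1)$ with $h(s,\rho)\ge1$. Lemma 3.3(ii) gives
$$k(s,\rho)\ge1.\tag{3.6}$$
The planar set
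$$L=\{(a,b):a,b\ge0,\ a+b\le1,\ \lim u_n(aw+bz)<1\}$$
is convex, because the $u_n$ are quasiconvex. Put $e=(1-s,s)$. Since $0<s<1$, and $k$ is continuous and vanishes for $\lambda=0$, the point $\varepsilon e$ is interior to $L$ for small $\varepsilon\in(0,\rho)$. If $s$ were a limit of points outside $G$, then $e$ would lie in the closure of $L$. The point $\rho e$, which is strictly between $\varepsilon e$ and $e$, would then belong to $L$. This contradicts (3.6).

Therefore $G=(0,1)$, and $k(1,1)\ge1$ by continuity.

*Step 3: the contradiction.* By Lemma 3.3(ii) and (3.5), $k(1,\lambda_*)=0<k(1,1)$. So $u_n(\lambda_*z)<u_n(z)$ for some $n$. Since $u_n$ is continuous, the set of $m$ for which
$$u_n(\lambda_mz_m)<u_n(z_m)$$
belongs to $\mathcal U$. It thus contains some $m>n$, contrary to (3.3). ∎

**Theorem 3.2.** *For a nonempty compact convex set $K$ and an infinite cardinal $\kappa$, the following are equivalent. In* (b)–(d) *the space $Y$ is arbitrary.*

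(a) *$c(\operatorname{ext}K)\le\kappa$.*

(b) *For every admissible pair $(F,D)$, the map $F+D$ is constant on the fibers of some continuous affine map $\pi:K\to\mathbb R^\kappa$.*

(c) *The preorder of every admissible pair is represented by at most $\kappa$ continuous real functions.*

(d) *For every admissible pair there is a family of at most $\kappa$ continuous real functions whose common minimizers on each segment of $K$ are exactly the least elements of that segment.*

*Proof.* (a)$\Rightarrow$(b). Assume that $0$ is a least element, and take $\mathcal F$ from Lemma 3.4. By (E1) there is a continuous affine map $\pi:K\to\mathbb R^\kappa$ such that every $g\in\mathcal F$ is constant on its fibers.

Suppose that $\pi(x)=\pi(y)$ but $x\not\sim y$. Interchanging the points if necessary, we have $v(x)<v(y)$ for some $v\in\mathcal M$. Let $\lambda$ be the largest number in $[0,1]$ with $v(\lambda y)\le v(\lambda x)$. Then $\lambda<1$, and
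$$v(\lambda y)\le v(\lambda x)\le v(x)<v(y),$$
so $\lambda y\prec y$.

For $\mu\in(\lambda,1]$, Lemma 3.2 applied to $\mu x$ and $\mu y$ shows that every $g\in\mathcal F$ has a local minimum at $\mu y$. By (E2) and continuity, $g(\lambda y)=g(y)$ for all $g\in\mathcal F$. This contradicts the choice of $\mathcal F$.

(b)$\Rightarrow$(c). Every $u\in\mathcal M$ factors through a continuous function on the compact space $\pi(K)$. This space has weight at most $\kappa$, so the Banach space $C(\pi(K))$ has density at most $\kappa$. Hence $\mathcal M$ has a uniformly dense subset of cardinality at most $\kappa$. This subset represents $\preceq$.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Suppose that (a) fails. By Lemma 3.1 there are pairwise disjoint slices $S_\gamma=\{\ell_\gamma>0\}$, $\gamma\in\Gamma$, with $|\Gamma|=\kappa^+$. Put
$$f(x)=\big(\max\{\ell_\gamma(x),0\}\big)_{\gamma\in\Gamma}\in\mathbb R^\Gamma,\tag{3.7}$$
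and let $x\preceq x'$ mean that $f(x)\le f(x')$ coordinatewise. This preorder is closed. It is proper because every coordinate of $f$ is convex and nonnegative, and at most one coordinate is nonzero at any point. The convex set $K_0=K\setminus\bigcup_\gamma S_\gamma$ is nonempty, since $K$ is connected.

Suppose that a family $\mathcal G$ as in (d) exists. All points of a segment in $K_0$ are least elements of it, so every $g\in\mathcal G$ is constant on $K_0$. Fix $o\in K_0$ and points $x_\gamma\in S_\gamma$. The point $o$ is a least element of $[o,x_\gamma]$ and $x_\gamma$ is not. Hence $g(x_\gamma)>g(o)$ for some $g\in\mathcal G$.

Since $|\Gamma|>\kappa$, there are one $g\in\mathcal G$ and one $n$ such that $g(x_\gamma)\ge g(o)+1/n$ for infinitely many $\gamma$. Let $x$ be an accumulation point of these $x_\gamma$. Each open set $S_\gamma$ contains at most one of them, so $x\in K_0$. But $g(x)\ge g(o)+1/n$, a contradiction. ∎

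## 4. Special Cases

The case $\kappa=\aleph_0$ compares the theorem of Tuan and Sach with scalar problems and with Tan's assumption on the cone.

**Corollary 4.1.** *The following are equivalent.*

(a) *$\operatorname{ext}K$ satisfies the ccc.*

(b) *The preorder of every admissible pair has the form $f(x')-f(x)\in D'$, where $f$ is a continuous single-valued map into a barrelled space and $D'$ is a closed convex cone whose dual cone has a weak\* compact base.*

(c) *For every admissible pair there is a continuous quasiconvex function $g:K\to\mathbb R$ such that, for every constraint map $A$, the solutions are exactly the points $x_0\in A(x_0)$ which minimize $g$ on $A(x_0)$.*

(d) *For every $Y$ and every closed pointed convex cone $D\subset Y$, every continuous properly $D$-quasiconvex map $f:K\to Y$ has metrizable range.*

*In* (b) *one can take $\ell_\infty$ with its positive cone.*

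*Proof.* (a)$\Rightarrow$(b). By Theorem 3.2 the preorder is represented by a sequence of continuous functions $g_n:K\to[0,1]$. Put $f=(g_n/n)_{n\ge1}:K\to\ell_\infty$. This map is continuous, and the positive functionals of norm one form a weak\* compact base of the dual cone.

(b)$\Rightarrow$(c). Let $B$ be the base. It is equicontinuous, since the space is barrelled. By the Arzelà–Ascoli theorem, $\{\varphi\circ f:\varphi\in B\}$ is relatively compact in $C(K)$. By the bipolar theorem it represents $\preceq$, and so does a sequence $(g_n)$ dense in it. Put $g=\sum_n2^{-n}g_n$. Then $g\in\mathcal M$, so $g$ is quasiconvex, and $x\prec x'$ implies $g(x)<g(x')$. On any set which has a least element, the minimizers of $g$ are therefore exactly the least elements. Now apply Lemma 2.1(i).

(c)$\Rightarrow$(a). Take constant constraint maps whose values are segments, and apply Theorem 3.2.

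(a)$\Rightarrow$(d). Since $D$ is pointed, Theorem 3.2(b) shows that $f(K)$ is a Hausdorff continuous image of a compact metrizable space. It is thus metrizable [3].

(d)$\Rightarrow$(a). If (a) fails, the compact range of the map (3.7) has uncountably many pairwise disjoint nonempty open subsets. It is not metrizable. ∎

We turn to uniqueness. The next theorem also shows that the metrizable ranges in Corollary 4.1 need not be small in any further sense.

**Theorem 4.1.** *The following are equivalent.*

(a) *$K$ is metrizable.*

(b) *There is a continuous injective properly $\mathbb R^{\mathbb N}_+$-quasiconvex map $f:K\to\mathbb R^{\mathbb N}$.*

(c) *For some admissible pair, the problem has exactly one solution for every constant constraint map.*

*Proof.* (b)$\Rightarrow$(c) follows from Lemma 2.1(i).

(c)$\Rightarrow$(a). Assume that $K$ has more than one point. By (c) and Theorem 2.2, on every nondegenerate segment some member of $\mathcal M$ is nonconstant. Choose a nonconstant $g\in\mathcal M$, and a map $\pi:K\to\mathbb R^{\mathbb N}$ for it as in (E1). It suffices to prove that $\pi$ is injective.

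Suppose that $x\ne y$ and $\pi(x)=\pi(y)$. Fix $z\in K$. The function
$$\phi(s)=g((1-s)z+sw),\qquad s\in[0,1],$$
is the same for all $w\in[x,y]$. For $s>0$, the segment $(1-s)z+s[x,y]$ is nondegenerate and lies in a fiber of $\pi$. By Lemma 3.2 it contains a local minimizer of $g$, so $\phi$ has a local minimum at $s$. By (E2) and continuity, $g(z)=\phi(0)=\phi(1)=g(x)$. Thus $g$ is constant, a contradiction.

(a)$\Rightarrow$(b). Countably many continuous linear functionals separate the points of $K$. After scaling, they embed $K$ affinely in $\ell_2$. It therefore suffices to construct $f$ on $\ell_2$. We write $x^i$ for the coordinates of $x$.

*Step 1: a function which is flat along many strips.* Let $i(1),i(2),\dots$ list every positive integer infinitely often. Choose a smooth nondecreasing function $\varphi:\mathbb R\to\mathbb R$ with $\varphi=0$ on $[-1/8,5/8]$ and $\varphi(r+1)=\varphi(r)+1$. Then $|\varphi(r)-r|\le1$. For numbers $N_k$ to be chosen, define on $\ell_2\times\mathbb R$
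$$\omega_k(x,t)=N_k^3t+N_kx^{i(k)},\qquad T_k(x,t)=N_k^{-3}\varphi(\omega_k(x,t))-N_k^{-2}x^{i(k)},$$
$$V_0(x,t)=t,\qquad V_k(x,t)=V_{k-1}(x,T_k(x,t)).$$
Each $V_k$ is a smooth function of finitely many variables, is nondecreasing in $t$, and has bounded derivatives of each positive order. Uniformly in $(x,t)$,
$$|T_k-t|\le N_k^{-3},\qquad \nabla_xT_k=O(N_k^{-2}),\qquad \nabla_x^2T_k=O(N_k^{-1}).$$
By the chain rule, $\nabla_x^2V_k=(\nabla_x^2V_{k-1})(x,T_k)+O(N_k^{-1})$, with a constant depending only on $V_{k-1}$ and $\varphi$. Starting from $N_0=1$, we can therefore choose $N_k\ge3N_{k-1}$ successively so that
$$|V_k-V_{k-1}|\le2^{-k},\qquad \|\nabla_x^2V_k\|\le1-2^{-k}.$$

The uniform limit $V$ is continuous and nondecreasing in $t$, and $|V-t|\le1$. Each function $V(\cdot,t)-\frac12\|\cdot\|^2$ is concave. Moreover, for all $k\ge1$ and $l\in\mathbb Z$,
$$V\text{ is independent of }t\text{ on the strip }\ l-\tfrac1{16}<\omega_k(x,t)<l+\tfrac9{16}.\tag{4.1}$$
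Indeed, for $m>k$ we have $V_m(x,t)=V_k(x,t')$, where $|t'-t|\le\sum_{j>k}N_j^{-3}\le N_k^{-3}/26$. On the strip it follows that $\varphi(\omega_k(x,t'))=l$, and so
$$V_m(x,t)=V_{k-1}\big(x,\ N_k^{-3}l-N_k^{-2}x^{i(k)}\big).$$

*Step 2: definition of $f$.* Put
$$W(x,t)=\sum_{j\ge0}27^{-j}V(3^jx,3^jt)-\|x\|^2.$$
This function is continuous and tends to $\pm\infty$ as $t\to\pm\infty$. It is strictly increasing in $t$, because the $j$th term increases strictly from $t$ to $t'$ once $3^j(t'-t)>2$. The equation $W(x,\tau(x))=0$ thus defines a continuous function $\tau$.

Let
$$Q=\Big\{l+\sum_{j\ge1}d_j3^{-j}:\ l\in\mathbb Z,\ d_j\in\{0,1\}\Big\}.$$
This set is closed, and $3Q\subset Q\subset\mathbb Z+[0,1/2]$. Let $\chi$ be its Cantor function. Thus $\chi$ is continuous, nondecreasing and locally constant outside $Q$, and $\chi(r+1)=\chi(r)+1$. Define
$$f_0=\tau,\qquad f_k(x)=\chi(\omega_k(x,\tau(x)))\quad(k\ge1).$$

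The map $f=(f_k)_{k\ge0}$ is continuous. It is also injective. If $\tau(x)=\tau(y)$ and $x^i\ne y^i$, choose $k$ with $i(k)=i$ and $N_k|x^i-y^i|\ge1$. Then $f_k(x)\ne f_k(y)$.

*Step 3: proper quasiconvexity.* Every sublevel set of $\chi$ has the form $(-\infty,q]$ with $q\in Q$. Hence every set $\{f_k\le a\}$ has the form $\{\tau\le\psi\}$, where $\psi$ is constant or
$$\psi(x)=N_k^{-3}q-N_k^{-2}x^{i(k)},\qquad q\in Q.$$
The union of two such sets is
$$\{x:W(x,\psi(x))\ge0\},\tag{4.2}$$
where now $\psi$ is the maximum of two functions of this kind.

Fix $\bar x$ and $j$. Either $\psi$ is constant near $\bar x$, or $\omega_k(\bar x,\psi(\bar x))\in Q$ for some $k$. In the second case $\omega_k(3^j\bar x,3^j\psi(\bar x))\in Q$ as well, and (4.1) applies. In both cases
$$V(3^jx,3^j\psi(x))=V(3^jx,3^j\psi(\bar x))\quad\text{for }x\text{ near }\bar x.$$
The function $V(3^jx,3^j\psi(x))-\frac12 9^j\|x\|^2$ is therefore locally concave, and hence concave. Since $\frac12\sum_{j\ge0}3^{-j}<1$, the function $W(x,\psi(x))$ is concave. So the set (4.2) is convex.

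If proper quasiconvexity failed at $x\in[x_1,x_2]$, there would be $k,l$ with $f_k(x_1)<f_k(x)$ and $f_l(x_2)<f_l(x)$. The convex set $\{f_k\le f_k(x_1)\}\cup\{f_l\le f_l(x_2)\}$ would contain $x_1$ and $x_2$ but not $x$, which is impossible. ∎

*Remark 1.* Let $\pi$ be a continuous affine map of $K$ onto a metrizable compact convex subset of a locally convex space. Composing $\pi$ with the map of Theorem 4.1(b) gives a properly quasiconvex map with exactly the fibers of $\pi$. Thus every affine image allowed by Theorem 3.2(b) for $\kappa=\aleph_0$ occurs. In particular, if $K$ is infinite-dimensional, some closed proper preorder on $K$ is not represented by finitely many continuous functions. To see this, choose $\pi(K)$ infinite-dimensional, so that it embeds in no $\mathbb R^n$.

*Remark 2.* For data with parameters, as in [13], the scalar function of Corollary 4.1(c) cannot always be chosen jointly continuous. Let $K$ be nonmetrizable, and let $\ell_0\in X^*$ be nonconstant on $K$. For $z,\xi,x\in K$ put
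$$F(z,\xi,x)=\big(|\ell(z-\xi)|\,\ell_0(x)\big)_{\ell\in X^*},\qquad D=\mathbb R_+^{X^*}.$$
This map is continuous, and it is properly $D$-quasiconvex in $x$. Suppose that $g$ is continuous and that, for every $(z,\xi)$, the minimizers of $g(z,\xi,\cdot)$ on $K$ are the least elements for $F(z,\xi,\cdot)$. Then $g(z,\xi,\cdot)$ is constant exactly when $z=\xi$. The diagonal of $K\times K$ is thus a $G_\delta$ set, which forces $K$ to be metrizable [3].

The following example shows that both sides of the dichotomy in Corollary 4.1 occur among familiar nonmetrizable sets.

*Example 4.1.* (i) For $K=[0,1]^\Gamma$, the space $\operatorname{ext}K=\{0,1\}^\Gamma$ satisfies the ccc [8]. Hence every admissible problem on $K$ is equivalent to a scalar one, however large $\Gamma$ is. Convexity in place of proper quasiconvexity would not give Corollary 4.1(d): the identity map is affine, and its range is nonmetrizable for uncountable $\Gamma$.

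(ii) Let $K$ be the set of Radon probability measures on a nonempty compact Hausdorff space $T$, with the weak\* topology. Then $\operatorname{ext}K$ is homeomorphic to $T$. The least infinite number of criteria which suffices for all admissible pairs is therefore $\max\{\aleph_0,c(T)\}$.

(iii) Let $K$ be the unit ball of $\ell_2(\Gamma)$ with the weak topology, where $\Gamma$ is uncountable. The slices $\{x_\gamma>3/4\}$ are pairwise disjoint. Take
$$F(x)=\big(\max\{x_\gamma-3/4,\,0\}\big)_{\gamma\in\Gamma},\qquad D=\mathbb R_+^\Gamma.$$
By Theorem 2.1, Problem $(P_1)$ has a solution for every constraint map. By the last part of the proof of Theorem 3.2, its solutions on all segments cannot be described as the common minimizers of fewer than $|\Gamma|$ continuous real functions.
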